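\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak c}
\newcommand{\dd}{\mathfrak d}
\newcommand{\est}{\overline\theta_{N}^{\mathfrak c}}
\begin{document}
\title[An Elementary Analysis of the Fixed-Point Drift Estimator]{An Elementary Analysis of the Fixed-Point Drift Estimator for Stochastic Differential Equations with Multiplicative Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amorino, Coutin and Marie studied a fixed-point estimator of the drift parameter, computed from $N$ independent paths of a scalar equation with multiplicative fractional noise of Hurst parameter $H\in(1/3,1)$. We give a short proof of their guarantees: well-posedness, an asymptotic confidence interval, and a quadratic risk of order $1/N$. The estimator is a zero of an empirical mean, and the main point is that this mean is centered at the true parameter. We prove this by smoothing the noise and integrating by parts, first against a one-dimensional Gaussian density and then in time. No Skorokhod integral, two-dimensional Young integral or rough path estimate is needed. The argument covers every $H\in(0,1)$, allows unbounded drifts, and gives a better confidence level. We also show that the original existence statement fails on an exceptional event when $H<1/2$, and we correct it.
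\end{abstract}
\maketitle

\section{Introduction}

Let $B$ be a fractional Brownian motion (fBm) of Hurst parameter $H$, and let $X$ solve the scalar equation
\begin{equation}\label{sde}
X_t=x_0+\theta_0\int_0^t b(X_s)ds+\int_0^t\sigma(X_s)dB_s,\quad t\in[0,T].
\end{equation}
The functions $b$ and $\sigma$ are of class $C^2$, with bounded first and second derivatives. The last integral is a Young integral if $H>1/2$, and a geometric rough integral if $H\in(1/3,1/2]$. Smaller values of $H$ are included in Section \ref{sec_prelim}. Only $\theta_0$ is unknown, and the data are $N$ independent copies $X^1,\dots,X^N$ of $X$ on the fixed interval $[0,T]$.

The least squares estimator of $\theta_0$ contains a Skorokhod integral, whose expression in terms of the data involves $\theta_0$ itself. Marie \cite{M} turned this dependence into a fixed-point equation, and analyzed its solution for constant $\sigma$ and $H>1/2$. The method was carried over to interacting particles in \cite{ANS}. Amorino, Coutin and Marie \cite{ACM} then treated non-constant $\sigma$ and all $H>1/3$. Their main result, which we reprove here, consists of the well-posedness of the estimator, a confidence interval and a risk bound. The more recent work \cite{APS} reaches $H>1/4$ by stochastic sewing, for a different estimator and additive noise.

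The proof in \cite{ACM} passes through an almost sure identity between a Skorokhod integral and a pathwise one. For $H\leqslant1/2$, it uses the Malliavin derivative of $X$ and the conversion theorem of Song and Tindel \cite{ST}. The hypotheses of that theorem are checked by means of two-parameter $p$-variation estimates and moment bounds for rough differential equations. The resulting two-dimensional Young integral is then evaluated through its Riemann sums. The case $H>1/2$ rests on a different conversion theorem and on the variance formula for Skorokhod integrals.

Our starting point is that the statistical conclusions do not require this identity. The estimator is a zero of the empirical mean of an explicit function $Z(\theta)$ of the path, and it suffices to know the mean of $Z(\theta_0)$ and to bound its variance. We replace the noise by a difference quotient of $B$, so that \eqref{sde} becomes an ordinary differential equation. The analogue of $Z(\theta_0)$ is then centered by one-dimensional Gaussian integration by parts. The obstacle to removing the smoothing is that the covariance of the noise behaves like $|t|^{2H-2}$, which is not integrable at $0$ when $H<1/2$. An integration by parts in time, made before taking the limit, replaces this covariance by its primitive. The primitive converges in $\mathbb L^1$ for every $H$, and dominated convergence concludes.

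The ingredients are classical. The smoothing is that of Russo and Vallois \cite{RV}, and the reduction of scalar equations to ordinary ones goes back to Lamperti and to Doss \cite{D}. For regular Gaussian noise, our Gaussian integration by parts is known in physics as the Novikov--Furutsu formula. It gives the coloured noise master equation; see \cite{HJ}, and \cite[Section 2]{MAK}, where the white noise limit is also taken. Related equations for fractional noise are derived by Wick--It\^o calculus in \cite{FPX}. Our variance computation is the usual proof of the Skorokhod isometry \cite[Section 1.3]{N}, carried out for the smoothed noise. The contraction estimate comes from \cite{M,ACM}, and the last step is the standard treatment of estimating equations \cite[Chapter 5]{V}. We prove these facts in the form needed. Our contribution is to combine them, through the limiting argument above, into one proof for all $H$.

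Section \ref{sec_prelim} introduces $Z$ and states its properties. Section \ref{sec_estimator} states the main theorem and compares it with \cite{ACM}, one of whose assertions has to be corrected. After some remarks in Section \ref{sec_conclusion}, the proofs are given in Section \ref{sec_proofs}.

\section{Probabilistic preliminaries}\label{sec_prelim}

We keep the following notation from \cite{ACM}:
\[
\pi=b\sigma,\quad\varphi=\sigma\pi',\quad\psi=b'-\frac{\sigma'b}{\sigma},\quad
\alpha_H=H(2H-1),\quad\overline\alpha_H=\frac{|\alpha_H|}{2H(2H+1)}.
\]
The next assumption, which gathers Assumptions 2.1 and 3.1 of \cite{ACM}, is in force throughout.

\begin{assumption}\label{ass}
The functions $\sigma$ and $1/\sigma$ are bounded, $\varphi\leqslant0$, $\psi\leqslant0$, and $\theta_0>0$.
\end{assumption}

The nonpositive functions $\varphi/\sigma^2$ and $\psi$ add up to $2b'$, so $\varphi$ and $\psi$ are bounded. We put
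\[
\kappa=\overline\alpha_H\|\varphi\|_\infty\|\psi\|_\infty T^{2H}.
\]

From pathwise integration we use only the chain rule $g(X_t)-g(x_0)=\int_0^tg'(X_s)dX_s$ for $g\in C^3$ (see \cite[Chapter 7]{FH}). Let $\Sigma(x)=\int_{x_0}^xdz/\sigma(z)$, a bi-Lipschitz bijection of $\R$, and let $\beta=(b/\sigma)\circ\Sigma^{-1}$. By the chain rule, $y=\Sigma(X)$ solves
\begin{equation}\label{lamperti}
y_t=\theta_0\int_0^t\beta(y_s)ds+w_t
\end{equation}
with $w=B$. Since $\beta'=\psi\circ\Sigma^{-1}$ is bounded, \eqref{lamperti} has a unique solution for every continuous $w$. By Gronwall's lemma, the map $\mathcal I:w\mapsto\Sigma^{-1}(y)$ is Lipschitz for the uniform norm. Thus $X=\mathcal I(B)$, and $\|X\|_\infty$ has moments of all orders. For $H\leqslant1/3$, we take $X=\mathcal I(B)$ as the definition of the solution. From now on, $H\in(0,1)$.

Consider the following functionals of the path $X$:
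\[
A=\int_{x_0}^{X_T}b(z)dz,\qquad D=\frac1T\int_0^Tb(X_t)^2dt,\qquad\Psi_{s,t}=\int_s^t\psi(X_u)du.
\]
For $H>1/3$, $A$ is the pathwise integral $\int_0^Tb(X_t)dX_t$. For $\theta\in\R$, let
\begin{gather*}
\Lambda_t(\theta)=-Ht^{2H-1}+\alpha_H\int_0^t(1-e^{\theta\Psi_{s,t}})(t-s)^{2H-2}ds,\\
C(\theta)=\int_0^T\varphi(X_t)\Lambda_t(\theta)dt,\qquad
Z(\theta)=\frac{A+C(\theta)}{T}-\theta D.
\end{gather*}
The integrals converge because $|\Psi_{s,t}|\leqslant\|\psi\|_\infty(t-s)$, and for each $\theta$ the variable $C(\theta)$ is bounded. Hence $A$, $D$ and $Z(\theta)$ have moments of all orders. When $H>1/2$, the formula for $\Lambda_t$ reduces to
\begin{equation}\label{young}
\Lambda_t(\theta)=-\alpha_H\int_0^te^{\theta\Psi_{s,t}}(t-s)^{2H-2}ds.
\end{equation}

\begin{lemma}\label{lem_C}
Along every continuous path, the function $C$ is twice differentiable, and:
\begin{enumerate}
\item $|C'(\theta)|\leqslant\kappa Te^{T\|\psi\|_\infty\max(-\theta,0)}$ on $\R$, and $|C''|\leqslant\kappa T^2\|\psi\|_\infty$ on $\R_+$.
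\item If $H\geqslant1/2$, then $C$ is nonnegative and nonincreasing. If $H\leqslant1/2$, then $C$ is nondecreasing and $C(0)\geqslant0$.
\end{enumerate}
\end{lemma}

The following proposition takes the place of the two conversion formulas used in \cite{ACM}.

\begin{proposition}\label{prop_mean}
For every $H\in(0,1)$, $\E(Z(\theta_0))=0$.
\end{proposition}

The confidence interval also needs an observable bound on the variance. If $H>1/2$, let
\[
V=\frac{\alpha_H}{T^2}\int_0^T\!\!\int_0^T\pi(X_s)\pi(X_t)|t-s|^{2H-2}dsdt
+\left(\frac HT\int_0^T\varphi(X_t)t^{2H-1}dt\right)^2.
\]
This is nonnegative, the kernel $|t-s|^{2H-2}$ being positive semidefinite. If $H\leqslant1/2$, we suppose, as in \cite{ACM} and only for the confidence interval, that a number $\theta_{\max}\geqslant\theta_0$ is known, and we let
\[
V=\left(\frac{|A|+C(\theta_{\max})}{T}+\theta_{\max}D\right)^2.
\]

\begin{proposition}\label{prop_var}
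For every $H\in(0,1)$, $\E(Z(\theta_0)^2)\leqslant\E(V)<\infty$.
\end{proposition}

\section{The fixed-point estimator and its guarantees}\label{sec_estimator}

Let $A_N$, $D_N$, $C_N$, $Z_N$ and $V_N$ be the averages of $A$, $D$, $C$, $Z$ and $V$ over the paths $X^1,\dots,X^N$. When $D_N>0$, put
\[
I_N=\frac{A_N}{TD_N}\quad\text{and}\quad\Theta_N(r)=\frac{C_N(I_N+r)}{TD_N}.
\]
This map is the one denoted in \cite{ACM} by $\widetilde\Theta_N$ when $H\leqslant1/2$ and, in view of \eqref{young}, by $\Theta_N$ when $H>1/2$. Fix $\cc\in(0,1)$, and consider the events
\[
\Delta_N=\{D_N>0,\ \kappa e^{T\|\psi\|_\infty|I_N|}\leqslant\cc D_N\}
\quad\text{and}\quad
\Omega_N=\Delta_N\cap\{\Theta_N(0)\geqslant0\}.
\]
We shall see that $\Omega_N$ is exactly the part of $\Delta_N$ on which $\Theta_N$ has a fixed point $R_N$ in $\R_+$. The estimators are
\[
\est=(I_N+R_N)\mathbf 1_{\Omega_N}
\quad\text{and}\quad
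\overline\theta_N^{\cc,\dd}=\est\mathbf 1_{D_N\geqslant\dd}.
\]
They coincide with those of \cite{ACM} wherever the latter are defined. We write $\Phi$ for the standard normal distribution function, and $u_p=\Phi^{-1}(p)$.

\begin{theorem}\label{main}
Let $H\in(0,1)$, and let Assumption \ref{ass} hold.
\begin{enumerate}
\item On $\Omega_N$, the map $\Theta_N$ is a $\cc$-contraction of $\R_+$ into itself, so it has a unique fixed point $R_N\in\R_+$. On $\Delta_N\setminus\Omega_N$ it has none. Moreover, $\Omega_N=\Delta_N$ if $H\geqslant1/2$, and $\Omega_N\supset\Delta_N\cap\{I_N\geqslant0\}$ for every $H$.
\end{enumerate}
Suppose in addition that $\E(D)>0$ and
\begin{equation}\label{small}
\kappa\exp\left(\|\psi\|_\infty\frac{|\E(A)|}{\E(D)}\right)<\cc\,\E(D).
\end{equation}
Then the following hold, with constants $K_1$ and $K_2$ independent of $N$.
\begin{enumerate}
\setcounter{enumi}{1}
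\item For every $N\geqslant1$, $\mathbb P(\Delta_N^c)\leqslant\mathbb P(\Omega_N^c)\leqslant K_1/N$.
\item For every $\alpha\in(0,1)$, the limit below exists and satisfies
\[
\lim_{N\to\infty}\mathbb P\left(|\est-\theta_0|\leqslant\sqrt{\frac{V_N}{ND_N^2}}\,u_{1-\frac\alpha2}\right)
\geqslant2\Phi\big((1-\cc)u_{1-\frac\alpha2}\big)-1.
\]
In particular, it is at least $1-\lambda\alpha$ if $\lambda\in(1,1/\alpha)$ and $\cc\leqslant1-u_{1-\lambda\alpha/2}/u_{1-\alpha/2}$. If $H\geqslant1/2$, it is at least $1-\alpha$.
\item Let $\dd\in(0,\E(D)/2]$. For every $N\geqslant1$,
\[
\E(|\overline\theta_N^{\cc,\dd}-\theta_0|^2)\leqslant\frac{K_2}{N}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{compare}
The four items correspond to the following propositions of \cite{ACM}: (1) to 3.2 and 3.9, (2) to 3.5, (3) to 3.6 and 3.10, and (4) to 3.8 and 3.12.
\begin{enumerate}
\item[(a)] The number $\E(D)$ is written $\|b\|_f^2$ in \cite{ACM}. The condition on $T$ imposed there is \eqref{small} with $\E(D)/2$ in place of $\E(D)$, so it implies \eqref{small}. We do not need $X_t$ to have a density, nor $b$ to be bounded when $H\leqslant1/2$.
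\item[(b)] The intervals are the same. For $H\leqslant1/2$, $V_N$ is the statistic $\mathfrak Y_N$ of \cite{ACM}. For $H>1/2$, it is the statistic $Y_N$, whose two inner integrals are given by $\alpha_H\int_0^t(t-s)^{2H-2}ds=Ht^{2H-1}$. The level obtained in \cite{ACM} is $1-2\lambda\alpha$.
\item[(c)] For $H<1/2$, Proposition 3.9 of \cite{ACM} asserts that $\Theta_N$ maps $\R_+$ into itself on the whole of $\Delta_N$. Its proof uses $I_N\geqslant0$, which is not among its hypotheses. Item (1) gives the assertion when $I_N\geqslant0$, and Example \ref{counter} shows that it is false in general. By item (2), the exceptional event has probability $O(1/N)$.
\end{enumerate}
\end{remark}

\begin{example}\label{counter}
Let $H<1/2$, $T=x_0=1$ and $m>1/(2\overline\alpha_H)$. Let $b$ be smooth and nonincreasing, with $b'$ compactly supported and $b(x)=-x$ on $[1,e^m]$. Let $\sigma$ be a constant $\eta>0$. If all the observed paths equal $t\mapsto e^{mt}$, then $I_N=-m$, and the inequality $e^z-1\geqslant z$ gives
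\[
C_N(I_N)\leqslant\eta^2\left(\tfrac12-m\overline\alpha_H\right)<0.
\]
For these paths, $D_N$ and $I_N$ do not depend on $\eta$, while $\kappa=\overline\alpha_H\eta^2\|b'\|_\infty^2$. So the inequality defining $\Delta_N$ is strict if $\eta$ is small. Both strict inequalities persist for uniformly close paths. Such paths occur with positive probability, because $\mathcal I$ is continuous and maps onto the continuous paths starting at $x_0$, and fBm charges every nonempty open set of continuous paths starting at $0$ (see e.g.\ \cite{GRS}). Hence $\mathbb P(\Delta_N\setminus\Omega_N)>0$ for every $N$.
\end{example}

\section{Concluding remarks}\label{sec_conclusion}

The transform $\Sigma$ is mentioned in \cite{ACM} and set aside, because applying it to the data requires numerical integration. Here it appears only in the analysis. The estimator is still computed from the original paths, and the implementation in \cite[Section 4]{ACM} applies as it stands.

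We neither use nor reprove the identification of $TZ(\theta_0)$ with a Skorokhod integral, or the auxiliary result of \cite{ACM} on two-dimensional Young integrals. Our argument relies on the continuity of $\mathcal I$ for the uniform norm. This continuity fails in general for systems driven by several noises, to which the proof does not extend.

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Lemma \ref{lem_C}}
For $j=1,2$, differentiation under the integral sign gives
\[
C^{(j)}(\theta)=-\alpha_H\int_0^T\!\!\int_0^t\varphi(X_t)\Psi_{s,t}^j\,e^{\theta\Psi_{s,t}}(t-s)^{2H-2}dsdt.
\]
Item (1) follows from $-\|\psi\|_\infty(t-s)\leqslant\Psi_{s,t}\leqslant0$ and
\[
|\alpha_H|\int_0^T\!\!\int_0^t(t-s)^{2H-1}dsdt=\overline\alpha_HT^{2H+1}.
\]
Since $\varphi(X_t)\Psi_{s,t}\geqslant0$, the derivative $C'$ has the sign of $-\alpha_H$. Finally, $\Lambda_t(0)\leqslant0$, and $\Lambda_t(\theta)\leqslant0$ for all $\theta$ if $H=1/2$ or, by \eqref{young}, if $H>1/2$. As $\varphi\leqslant0$, this proves (2).\qed

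\subsection{Proof of Proposition \ref{prop_mean}}
The statement concerns only the law of $B$, so we may assume that $B$ is defined on $[0,T+1]$.

\medskip\noindent
{\bf Step 1 (smoothing).} For $\eps\in(0,1)$ and $t\in[0,T]$, let
\[
\xi_t=\frac{B_{t+\eps}-B_t}{\eps},\qquad
B_t^\eps=\int_0^t\xi_sds=\frac1\eps\int_0^\eps(B_{t+u}-B_u)du,\qquad
X^\eps=\mathcal I(B^\eps).
\]
Then $B^\eps\to B$ uniformly as $\eps\to0$, and $\|B^\eps\|_\infty\leqslant2\sup_{[0,T+1]}|B|$. Hence $X^\eps\to X$ uniformly, and $\sup_\eps\|X^\eps\|_\infty$ has moments of all orders.

The Gaussian process $\xi$ has covariance $\E(\xi_s\xi_t)=\rho_\eps(t-s)$, where
\[
\rho_\eps(t)=\frac{|t+\eps|^{2H}+|t-\eps|^{2H}-2|t|^{2H}}{2\eps^2}.
\]
Let $k(t)=H\operatorname{sgn}(t)|t|^{2H-1}$ be the derivative of $|t|^{2H}/2$. Let $k_\eps=k*\tau_\eps$, where $\tau_\eps(u)=\eps^{-2}(\eps-|u|)^+$ is the triangular approximate identity. Since $\tau_\eps''=\eps^{-2}(\delta_{-\eps}+\delta_\eps-2\delta_0)$, and since $k$ is odd and locally integrable,
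\begin{equation}\label{kernel}
k_\eps'=\rho_\eps,\qquad k_\eps(0)=0,\qquad k_\eps\xrightarrow[\eps\to0]{}k\ \text{ in }\mathbb L^1([0,T]).
\end{equation}

\medskip\noindent
{\bf Step 2 (Gaussian integration by parts).} For a functional $F$ of the continuous path $\xi$, write
\[
\nabla_tF=\frac{d}{da}F\big(\xi+a\rho_\eps(t-\cdot)\big)\Big|_{a=0}.
\]
The process $\xi-\xi_t\rho_\eps(t-\cdot)/\rho_\eps(0)$ is uncorrelated with $\xi_t$, hence independent of it. Conditioning on this process and integrating by parts against the $\mathcal N(0,\rho_\eps(0))$ density of $\xi_t$, we get
\begin{equation}\label{stein}
\E(\xi_tF)=\E(\nabla_tF).
\end{equation}
This holds whenever $F$ is $C^1$ along lines, and $F$ and $\nabla_tF$ grow at most polynomially in $\|\xi\|_\infty$.

The path $y=\Sigma(X^\eps)$ solves the ordinary differential equation $\dot y=\theta_0\beta(y)+\xi$, $y_0=0$. Its derivative $z_s=\nabla_ty_s$ therefore solves $\dot z_s=\theta_0\psi(X_s^\eps)z_s+\rho_\eps(t-s)$, $z_0=0$. Put $\pi_s=\pi(X_s^\eps)$. Solving this linear equation and using $(\pi\circ\Sigma^{-1})'=\varphi\circ\Sigma^{-1}$, we obtain the smooth counterpart of \cite[Proposition 2.2]{ACM}:
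\begin{equation}\label{derivative}
\nabla_t\pi_s=\varphi(X_s^\eps)\int_0^se_{r,s}^\eps\,\rho_\eps(t-r)dr,
\quad\text{where}\quad
e_{r,s}^\eps=\exp\left(\theta_0\int_r^s\psi(X_u^\eps)du\right)\in(0,1].
\end{equation}
For fixed $\eps$, this derivative is bounded, and $\pi_s$ grows at most linearly in $\|\xi\|_\infty$. So \eqref{stein} shows that the variables
\[
G_t=\xi_t\pi_t-\nabla_t\pi_t\quad\text{and}\quad Z^\eps=\frac1T\int_0^TG_tdt
\]
are centered. It remains to prove that $Z^\eps\to Z(\theta_0)$ in $\mathbb L^2(\mathbb P)$.

\medskip\noindent
{\bf Step 3 (integration by parts in time).} Since $\dot X^\eps=\theta_0b(X^\eps)+\sigma(X^\eps)\xi$,
\[
\int_0^T\xi_t\pi_tdt=\int_{x_0}^{X_T^\eps}b(z)dz-\theta_0\int_0^Tb(X_t^\eps)^2dt.
\]
By Step 1 and dominated convergence, this tends to $A-\theta_0TD$ in $\mathbb L^2(\mathbb P)$. For the other term of $G_t$, we integrate by parts in \eqref{derivative}, using \eqref{kernel}:
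\[
\nabla_t\pi_t=\varphi(X_t^\eps)\left[k_\eps(t)e_{0,t}^\eps+\int_0^tk_\eps(t-s)\,\partial_se_{s,t}^\eps\,ds\right].
\]
The factors $\varphi(X_t^\eps)$, $e_{s,t}^\eps$ and $\partial_se_{s,t}^\eps=-\theta_0\psi(X_s^\eps)e_{s,t}^\eps$ are bounded by a deterministic constant, and they converge uniformly in $(s,t)$ as $\eps\to0$. Moreover, $k_\eps\to k$ in $\mathbb L^1([0,T])$. Hence, with $e_{s,t}=e^{\theta_0\Psi_{s,t}}$, we have the bounded pathwise convergence
\[
\int_0^T\nabla_t\pi_t\,dt\longrightarrow
\int_0^T\varphi(X_t)\left[k(t)e_{0,t}+\int_0^tk(t-s)\,\partial_se_{s,t}\,ds\right]dt.
\]
To identify the bracket, we integrate by parts back, with $e_{s,t}-1$ as the primitive of $\partial_se_{s,t}$. The boundary term at $s=t$ vanishes, because $k(t-s)(e_{s,t}-1)=O((t-s)^{2H})$. The bracket is thus
\[
k(t)+\alpha_H\int_0^t(e_{s,t}-1)(t-s)^{2H-2}ds=-\Lambda_t(\theta_0).
\]
So $\int_0^T\nabla_t\pi_t\,dt\to-C(\theta_0)$, and $Z^\eps\to Z(\theta_0)$, in $\mathbb L^2(\mathbb P)$.\qed

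\subsection{Proof of Proposition \ref{prop_var}}
The variable $V$ is bounded by a polynomial in $\|X\|_\infty$, so it is integrable. If $H\leqslant1/2$, Lemma \ref{lem_C}.(2) gives $0\leqslant C(\theta_0)\leqslant C(\theta_{\max})$, and then $Z(\theta_0)^2\leqslant V$.

Let $H>1/2$, and keep the notation of the previous proof. Since $\varphi'$ and $\psi'$ are continuous with at most linear growth, \eqref{derivative} shows that the second directional derivatives of $\pi_t$ are continuous and grow at most polynomially. In particular they commute, and
\[
\nabla_sG_t=\rho_\eps(t-s)\pi_t+\xi_t\nabla_s\pi_t-\nabla_t\nabla_s\pi_t.
\]
Applying \eqref{stein} at time $s$ to $\pi_sG_t$, and then at time $t$ to $\pi_s\nabla_s\pi_t$, we find
\[
\E(G_sG_t)=\E(\pi_s\nabla_sG_t)=\rho_\eps(t-s)\E(\pi_s\pi_t)+\E(\nabla_t\pi_s\cdot\nabla_s\pi_t).
\]
Here $k'=\alpha_H|\cdot|^{2H-2}$ is locally integrable, so $\rho_\eps=k'*\tau_\eps$ is nonnegative and tends to $k'$ in $\mathbb L^1([-T,T])$. As $\varphi$ has constant sign, \eqref{derivative} gives
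\[
\nabla_t\pi_s\cdot\nabla_s\pi_t\leqslant
\varphi(X_s^\eps)\varphi(X_t^\eps)\int_0^s\rho_\eps(t-r)dr\int_0^t\rho_\eps(s-r)dr.
\]
Integrating over $(s,t)$ and letting $\eps\to0$, we obtain
\[
T^2\E(Z(\theta_0)^2)\leqslant
\E\int_0^T\!\!\int_0^T\big[\pi(X_s)\pi(X_t)k'(t-s)+\varphi(X_s)\varphi(X_t)q(s,t)\big]dsdt,
\]
where $q(s,t)=(k(t)-k(t-s))(k(s)+k(t-s))$ is symmetric. Since $k$ is subadditive on $\R_+$, for $s\leqslant t$,
\[
q(s,t)=k(s)k(t)-k(t-s)\big[k(s)+k(t-s)-k(t)\big]\leqslant k(s)k(t).
\]
Replacing $q(s,t)$ by $k(s)k(t)$ turns the upper bound into $T^2\E(V)$.\qed

\subsection{Proof of Theorem \ref{main}}
On $\Delta_N$, Lemma \ref{lem_C}.(1) gives $|C_N'|\leqslant\cc TD_N$ on the interval $[-|I_N|,\infty)$, which contains both $\theta_0$ and $I_N+\R_+$. Therefore $\Theta_N$ is $\cc$-Lipschitz on $\R_+$, and
\begin{equation}\label{slope}
Z_N'\leqslant-(1-\cc)D_N\quad\text{on }[-|I_N|,\infty).
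\end{equation}
Also, by the definitions,
\begin{equation}\label{root}
Z_N(I_N+r)=D_N(\Theta_N(r)-r).
\end{equation}

\medskip\noindent
{\bf (1) Existence and uniqueness.} We work on $\Delta_N$. If $\Theta_N(0)<0$, then $\Theta_N(r)<\cc r\leqslant r$ on $\R_+$, so there is no fixed point. If $\Theta_N(0)\geqslant0$, then $\Theta_N(\R_+)\subset\R_+$, because $C_N$ is either nonnegative or nondecreasing by Lemma \ref{lem_C}.(2). The contraction principle then applies. The same lemma shows that $\Theta_N(0)\geqslant0$ if $H\geqslant1/2$ or $I_N\geqslant0$.

On $\Omega_N$, \eqref{root} gives $Z_N(\est)=0$, and \eqref{slope} yields
\begin{equation}\label{error}
|\est-\theta_0|\leqslant\frac{|Z_N(\theta_0)|}{(1-\cc)D_N}.
\end{equation}

\medskip\noindent
{\bf (2) The exceptional event.} On $\Delta_N\setminus\Omega_N$, we have $I_N<0$ by (1), and $Z_N(I_N)<0$ by \eqref{root}. So \eqref{slope} gives $Z_N(\theta_0)<-(1-\cc)\theta_0D_N$ there. Consequently, $\Omega_N$ occurs as soon as the vector $(D_N,A_N,Z_N(\theta_0))$ lies in the open set
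\[
U=\{(x,y,z):x>\E(D)/2,\ \kappa e^{\|\psi\|_\infty|y|/x}<\cc x,\ z>-(1-\cc)\theta_0x\}.
\]
This vector is an average of $N$ independent copies of a square integrable vector. Its mean is $(\E(D),\E(A),0)$ by Proposition \ref{prop_mean}, and belongs to $U$ by \eqref{small}. Chebyshev's inequality gives
\begin{equation}\label{deviation}
\mathbb P\big(\Omega_N^c\cup\{D_N\leqslant\E(D)/2\}\big)\leqslant\frac{K_1}{N}.
\end{equation}

\medskip\noindent
{\bf (3) The confidence interval.} Let $v=\E(Z(\theta_0)^2)$, so that $\E(Z_N(\theta_0)^2)=v/N$. By \eqref{error} and \eqref{deviation}, $\est\to\theta_0$ in probability. On $\Omega_N$,
\[
Z_N(\theta_0)=\Gamma_N(\est-\theta_0),\quad\text{where}\quad
\Gamma_N=-\int_0^1Z_N'\big(\theta_0+r(\est-\theta_0)\big)dr\geqslant(1-\cc)D_N.
\]
Since $\theta_0>0$ and $Z_N''$ is bounded on $\R_+$ by a deterministic constant, the law of large numbers shows that $\Gamma_N$ tends in probability to $\gamma:=-\E(Z'(\theta_0))$. Hence $\gamma\geqslant(1-\cc)\E(D)$. By the central limit theorem and Slutsky's lemma,
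\[
\sqrt N(\est-\theta_0)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,v/\gamma^2).
\]
If $v=0$, then $\est=\theta_0$ almost surely on $\Omega_N$, and the coverage probability tends to $1$. If $v>0$, then, since $V_N\to\E(V)$ and $D_N\to\E(D)$, it tends to
\[
2\Phi\left(\frac{\gamma}{\E(D)}\sqrt{\frac{\E(V)}{v}}\,u_{1-\frac\alpha2}\right)-1.
\]
Here $\E(V)\geqslant v$ by Proposition \ref{prop_var}, and $\gamma/\E(D)\geqslant1-\cc$. If $H\geqslant1/2$, then $C'\leqslant0$, so that $\gamma/\E(D)\geqslant1$. The stated bounds follow.

\medskip\noindent
{\bf (4) The risk bound.} On $\Omega_N\cap\{D_N\geqslant\dd\}$ we use \eqref{error}. Elsewhere $\overline\theta_N^{\cc,\dd}=0$, and we use \eqref{deviation}. This gives
\[
\E(|\overline\theta_N^{\cc,\dd}-\theta_0|^2)\leqslant
\frac1N\left(\frac{v}{(1-\cc)^2\dd^2}+\theta_0^2K_1\right),
\]
which completes the proof.\qed

\end{document}
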